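# Two histograms determine the optimal network

Claude

*Autonomous unpublished manuscript*

**Abstract.** How should a learner use knowledge of the distribution of synaptic weights in the circuit it is trying to reproduce? We show that constraining distributions is enough to generalize optimally. Consider any teacher network with a fixed number of first-layer units, independent and identically distributed rows of first-layer weights, and an arbitrary known readout. Away from jumps of the learning curve, there are two deterministic histograms, one for the student's weights and one for its local fields on the training set. With high probability some student matches both, and *every* student that matches both is nearly Bayes optimal. The proof uses no convexity, stability condition or replica formula. It covers noiseless labels and phases in which no efficient optimal algorithm is known. For the perceptron we compute both histograms and obtain a necessary and sufficient condition for optimality. This identifies the optimal student prior among all distributions, and shows that learning with a fixed positive margin is suboptimal under every prior.

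## 1 Introduction

Anatomical measurements can reveal the distribution of synaptic weights in a circuit without revealing which synapse carries which weight. Zhong, Sorscher, Lee and Sompolinsky [1] proposed to use this information as a constraint on learning. For a max-margin perceptron, their replica calculation and simulations indicate that the constraint improves generalization. They also found that the best constraint within a parametric family differs from the teacher's own distribution. Their work raises three questions. Which distribution is best overall? Can a constrained student extract all the information in the data? What happens beyond a single neuron?

The benchmark is the Bayes predictor, which averages over the posterior distribution of the teacher. Its error is known for single-layer teachers [2], and a long line of work has tried to attain it by optimization. One can design a loss and a penalty whose stationarity equations are those of Bayesian message passing [3, 4, 5]. This identifies the global optimum when the resulting problem is convex, but convex penalties generally fall short of the Bayes error, even in linear regression [6]. Non-convex single-layer problems have been solved under weak convexity and a replicon stability condition [7]. In linear regression, the Thouless–Anderson–Palmer (TAP) free energy has a local optimum near the posterior mean for product priors [8], and global results are available for the spherical prior [9, 10].

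In this paper we prove a global statement for multilayer teachers with general weight distributions. We constrain the distribution of the student's local fields, in addition to that of its weights. Together, the two constraints leave no room for overfitting. Optimality of a proposed network can therefore be checked in polynomial time, on the same data that were used to find it.

Section 2 states the general theorem. Section 3 gives the explicit solution for the perceptron. Section 4 treats a fixed teacher whose weight histogram is known only approximately. All proofs are in the Appendix.

## 2 Optimal generalization in multilayer networks

### 2.1 Learning under two distribution constraints

The teacher has $N$ inputs and $K$ first-layer units, with $K$ fixed as $N\to\infty$. The rows of its weight matrix $W\in\mathbb R^{N\times K}$ are drawn independently from a law $p_t$ with finite fourth moment, normalized so that $\mathbb E\,ww^\top=\mathrm{Id}$. The data $D=D_P$ consist of $P$ examples, independent given $W$:
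$$\xi^\mu\sim\mathcal N(0,\mathrm{Id}_N),\qquad \zeta^\mu\sim f_W(\cdot\,|\,\xi^\mu):=L\big(\cdot\,\big|\,W^\top\xi^\mu/\sqrt N\big).$$
Labels lie in a finite set $\mathcal Y$. The readout $L$ is any Borel map from $\mathbb R^K$ to probability vectors on $\mathcal Y$. It may be noiseless and may contain any number of further layers. Perceptrons, committee machines and parity machines are examples.

A student with weights $M\in\mathbb R^{N\times K}$ uses the same readout, with noise replacing any missing variance:
$$F_M(\cdot\,|\,\xi)=\mathbb E_z\,L\big(\cdot\,\big|\,M^\top\xi/\sqrt N+V_M^{1/2}z\big),\qquad V_M=(\mathrm{Id}-M^\top M/N)_+ ,$$
where $z$ is standard normal. For a perceptron, the most likely label is simply $\operatorname{sgn}(M\cdot\xi)$.

We compare predictors using $\langle f,f'\rangle=\mathbb E_\xi\sum_\zeta f(\zeta|\xi)f'(\zeta|\xi)$ and its norm. The Bayes predictor is $\bar f=\mathbb E[f_W\,|\,D]$. Predicting the most likely label under $F_M$ exceeds the smallest possible error probability by at most $2\|F_M-\bar f\|$.

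Each student has two histograms:

- The *weight histogram* $\hat p_M$ is the empirical law of the rows of $M$. We use the Wasserstein distance $\mathcal W_2$ for it.
- The *field histogram* $\hat\nu_M$ is the empirical law of the $P$ pairs $(\zeta^\mu,M^\top\xi^\mu/\sqrt N)$. We use the transport distance $d$ whose cost is $1$ if the labels differ and $\min(1,|h-h'|)$ otherwise.

### 2.2 Matching two histograms is Bayes optimal

The Bayes learning curve is the conditional entropy $e_j=H(\zeta^{j+1}\,|\,\xi^{j+1},D_j)$. It is nonincreasing and lies in $[0,\log|\mathcal Y|]$.

**Theorem 1.** *Fix $L$, $p_t$, $\epsilon\in(0,1/2]$, $\tau\in(0,1)$ and $A\ge1$. There is $\delta>0$ with the following property. Suppose that $P=P(N)\in[\tau N,AN]$ satisfies*
$$\limsup_{N\to\infty}\,(e_{P-n}-e_{P+n})\le\epsilon^2,\qquad n=\lfloor\tau N\rfloor. \tag{1}$$
*Then there are deterministic matrices $M^*=M^*_N$ and laws $\nu^*=\nu_N^*$ such that the sets*
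$$S_t=\{M:\ \mathcal W_2(\hat p_M,\hat p_{M^*})\le t,\ \ d(\hat\nu_M,\nu^*)\le t\}$$
*have the following properties.*

*(a) With probability tending to one, $S_{\delta/4}$ contains a row permutation of $M^*$.*

*(b) $\displaystyle\limsup_{N\to\infty}\ \mathbb E\sup_{M\in S_\delta}\|F_M-\bar f\|^2\le23\epsilon$.*

A supremum over the empty set is read as zero. Condition (1) places no restriction on the model. By telescoping, at most $2\tau N\epsilon^{-2}\log|\mathcal Y|$ values of $P$ have $e_{P-n}-e_{P+n}>\epsilon^2$, and $\tau$ can be taken as small as we like. If the learning curve has a limit, (1) holds for small $\tau$ at every load $\alpha=P/N>0$ where that limit is continuous.

### 2.3 Geometrical interpretation

Think of a student $M$ as the center of a cloud of candidate teachers. Call the cloud *thin* if its spread in every single direction is $o(\sqrt N)$. The proof has three steps.

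First, the best free energy of a thin cloud around $M$ depends only on the two histograms of $M$. This holds for all $M$ simultaneously, because the free energy concentrates faster than exponentially in $N$. The mechanism is that of Subag's multi-samplable bands [11] and of the generalized TAP free energy [12]. Qiu and Sen [9] brought related ideas to linear regression.

Second, after $o(N)$ bits about the teacher are revealed, the posterior is a thin cloud carrying essentially all the free energy. This is a version of the pinning lemma [13]. Its center supplies the two target histograms. Any student with the same histograms is then the center of an equally good cloud.

Third, every such cloud must correlate with the teacher as well as the posterior does. This is the step that excludes spurious solutions. We prove it by adding examples one at a time. A poorly correlated part of the posterior predicts each new label worse than the Bayes predictor, so it loses free energy at a constant rate. The resulting difference inequality requires no formula for the free energy.

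## 3 The optimal prior for the perceptron

Take $K=1$ and $\zeta=\operatorname{sgn}(w\cdot\xi/\sqrt N+\sigma\eta)$, where $\eta$ is standard normal and $\sigma\ge0$. Assume that $p_t$ has all moments and is not a point mass. Known synaptic signs are covered by taking $p_t$ on $[0,\infty)$. Let $P=\lfloor\alpha N\rfloor$ and $m=\mathbb E[w\,|\,D]$.

Write $\phi,\Phi$ for the normal density and distribution function. For independent $w_0\sim p_t$ and $z\sim\mathcal N(0,1)$, put $v=1-q+\sigma^2$ and
$$\psi(r)=\mathbb E\log\int e^{rw_0x+\sqrt r zx-rx^2/2}p_t(dx),\qquad \Psi(q)=2\,\mathbb E\,(\Phi\log\Phi)\big(\sqrt{q/v}\,z\big),$$
with $\Psi=0$ when $v=0$. We use the following results of Barbier, Krzakala, Macris, Miolane and Zdeborová [2]. The limit
$$\lim_{N\to\infty}-\frac1N\sum_{j<P}e_j=\mathcal F(\alpha):=\sup_{q\in[0,1]}\inf_{r\ge0}\Big\{\psi(r)+\alpha\Psi(q)-\frac{rq}2\Big\} \tag{2}$$
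holds. If the maximizer $q$ is unique, a posterior sample $w'$ satisfies $|w'\cdot w|/N\to q$ in probability. If also $v>0$, then $q$ solves the stationarity equations
$$r=\alpha\,\mathbb E\,g(\zeta,\omega)^2,\qquad q=\mathbb E\,\bar w^2. \tag{3}$$
Here $\omega\sim\mathcal N(0,q)$, the label has law $\mathbb P(\zeta\,|\,\omega)=\Phi(\zeta\omega/\sqrt v)$, and
$$g(\zeta,\omega)=\frac{\zeta\,\phi(\omega/\sqrt v)}{\sqrt v\,\Phi(\zeta\omega/\sqrt v)},\qquad \bar w=\mathbb E[w_0\,|\,rw_0+\sqrt r z].$$
In particular, $r>0$ and $q>0$.

Call $\alpha>0$ *regular* if the convex function $\mathcal F$ is differentiable there. All but countably many loads are regular. At a regular load the maximizer is unique, since $\Psi(q)=\mathcal F'(\alpha)$ and $\Psi$ is strictly increasing. Define
$$p_s^*=\operatorname{Law}\Big(\frac{\bar w}{\sqrt q}\Big),\qquad \kappa^*=\frac{\zeta\,[\,\omega+(1-q)g(\zeta,\omega)\,]}{\sqrt q}. \tag{4}$$
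If $v=0$, take instead $p_s^*=p_t$ and $\kappa^*=|z|$.

Let $\kappa_\mu$ be the average of the quantile function of $\kappa^*$ over $[(\mu-1)/P,\mu/P]$. For a student $w_s$, sort its margins $\zeta^\mu w_s\cdot\xi^\mu/\sqrt N$ as $\Delta_{(1)}\le\dots\le\Delta_{(P)}$. Its *deficit* is
$$\operatorname{def}(w_s)=\frac1P\sum_{\mu=1}^P(\kappa_\mu-\Delta_{(\mu)})_+ .$$
Thus the margin required of an example depends on its rank. Let $R=w_s\cdot w/(\|w_s\|\|w\|)$ be the teacher–student overlap.

**Theorem 2.** *Let $\alpha$ be regular. Every student computed from the data has $R\le\sqrt q+o(1)$ in probability. The following are equivalent, with all limits in probability:*

*(i) $\mathcal W_2(\hat p_{w_s},p_s^*)\to0$ and $\operatorname{def}(w_s)\to0$;*

*(ii) $\|w_s-m/\sqrt q\|^2/N\to0$;*

*(iii) $\|w_s\|^2/N\to1$ and $R\to\sqrt q$.*

*In particular, fix lists of $N$ weights whose histograms converge to $p_s^*$ in $\mathcal W_2$. Every permutation of the list that minimizes the deficit asymptotically attains the Bayes error $\pi^{-1}\arccos\sqrt{q/(1+\sigma^2)}$.*

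The theorem has three consequences for the learning rules of [1].

*The optimal prior is unique.* Every Bayes-optimal student with $\|w_s\|^2=N$ has limiting weight distribution $p_s^*$. For a teacher with positive mean, such as a lognormal, (4) runs from a point mass at $1$ when $r=0$ to $p_t$ as $r\to\infty$. This is the trend reported in [1]. Whenever $q<1$, the teacher's own distribution is the wrong constraint, because $p_s^*$ has the larger mean $\mathbb Ew_0/\sqrt q$.

*A fixed positive margin is never optimal.* For every $\kappa>0$ we have $\mathbb P(\kappa^*<\kappa/2)>0$, as is seen by letting $\zeta\omega\to-\infty$ in (4), or directly when $v=0$. By Lemma 10, the margins of $m/\sqrt q$ have this limiting law. A normalized student with all margins at least $\kappa$ therefore stays at distance of order $\sqrt N$ from $m/\sqrt q$, whatever its weight distribution.

*The constrained problem is as hard as optimal learning.* Given any optimal student, one sorting step, as in the DisCo-SGD algorithm of [1], produces a permutation with vanishing deficit. Conversely, every such permutation is optimal. This includes the noiseless $\pm1$ teacher at loads between about $1.249$ and $1.493$, where message passing is suboptimal [2].

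## 4 Circuit inference from a measured weight distribution

A real circuit is a fixed matrix, and both its histogram and its responses are measured with error. Theorem 1 extends to this setting.

**Corollary 3.** *In the setting of Theorem 1 there is $\delta'>0$ with the following property. Let the data come from any deterministic teachers $W^\circ$ with $\mathcal W_2(\hat p_{W^\circ},p_t)\le\delta'$, and let an adversary replace up to $\delta'P$ examples. Then $S_{\delta/2}$ is nonempty with probability tending to one, and for large $N$,*
$$\Big(\mathbb E\sup_{M\in S_{\delta/2}}\|F_M-f_{W^\circ}\|^2\Big)^{1/2}\le\big(\mathbb E\|\bar f-f_W\|^2\big)^{1/2}+5\sqrt\epsilon .$$

The expectation on the right is the Bayes risk for a random teacher and clean data. A random teacher satisfies the histogram condition with high probability, so no rule has asymptotically smaller worst-case risk. Matching two histograms is therefore nearly minimax.

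## 5 Summary and Discussion

We have shown that a distribution-constrained student can generalize optimally, provided that its local fields are constrained as well. The optimal predictor is then represented by a single network whose optimality can be verified from the training set.

The theorems do not provide an efficient search for that network, and in hard phases none is expected. The target histograms are explicit for the perceptron, while for general networks we obtain them by compactness. We have also assumed Gaussian inputs, a known readout and fixed $K$. The central estimate, Proposition 9, holds for any prior supported where $W^\top W/N=\mathrm{Id}+o(1)$, and it inherits every orthogonal symmetry of the prior. Extending it to networks whose width grows with $N$ remains open.

## References

[1] W. Zhong, B. Sorscher, D. D. Lee, H. Sompolinsky. A theory of learning with constrained weight-distribution. arXiv:2206.08933.

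[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019. arXiv:1708.03395.

[3] O. Kinouchi, N. Caticha. Learning algorithm that gives the Bayes generalization limit for perceptrons. *Phys. Rev. E*, 1996.

[4] M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS*, 2016.

[5] B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. *NeurIPS*, 2020.

[6] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[7] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

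[8] M. Celentano, Z. Fan, L. Lin, S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint, 2023.

[9] J. Qiu, S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.

[10] Z. Yu, J. Liu. Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768. See also arXiv:2609.20577.

[11] E. Subag. Free energy landscapes in spherical spin glasses. *Duke Math. J.*, 2024.

[12] W.-K. Chen, D. Panchenko, E. Subag. The generalized TAP free energy. arXiv:1812.05066.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

## A Appendix

### Preliminaries

Constants $C$ do not depend on $N$. Matrix norms are Frobenius norms unless marked otherwise. The matrix $X$ with rows $\xi^\mu$ satisfies $\|X\|_{\rm op}\le C\sqrt N$ with probability $1-o(1)$. We write $\mathcal B=\{M:\|M\|^2\le9KN\}$.

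We condition the teacher on the event $\|W^\top W/N-\mathrm{Id}\|\le N^{-1/4}$, which has probability $1-o(1)$, and call the resulting prior $\rho$. The joint law of the teacher and all examples moves by $o(1)$ in total variation, and so do the posteriors on average. Hence $e_j$ changes by $o(1)$ uniformly in $j$, while $\bar f$ and $m/\sqrt N$ change by $o(1)$ in probability. None of our statements is affected.

Put
$$\bar f_j=\mathbb E[f_W|D_j],\qquad c=\mathbb E\|\bar f\|^2,\qquad Z_j=\int\prod_{\mu\le j}f_{W'}(\zeta^\mu|\xi^\mu)\,\rho(dW').$$
Then $\mathbb E\log Z_j=-\sum_{i<j}e_i$. Inner products of predictors lie in $[0,1]$.

We often use the following form of Pinsker's inequality. If extra conditioning changes the conditional law of a fresh label from $f$ to $f'$, then it lowers the conditional entropy by at least $\frac12\mathbb E\|f-f'\|^2$. For example,
$$\mathbb E\|\bar f-\bar f_j\|^2\le2(e_j-e_P)\qquad(j\le P). \tag{5}$$

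### A.1 Side information and thin measures

**Lemma 4.** *Let $U$ be independent of the later examples given $(W,D_j)$. Let $e_{j,U}$ and $\bar f_{j,U}$ be defined like $e_j$ and $\bar f_j$, conditioning also on $U$. Then*
$$\tfrac12\mathbb E\|\bar f_{j,U}-\bar f_j\|^2\le e_j-e_{j,U}\le e_j-e_{j+n}+\tfrac1nI(U;W|D_j).$$

*Proof.* The first inequality is Pinsker's. For the second, condition on $D_j$ and the next $n$ inputs. The next $n$ labels have entropy $\sum_{i<n}e_{j+i}\ge ne_{j+n}$. Given $U$ as well, their entropy is at most $ne_{j,U}$. The difference of these two entropies is at most $I(U;W|D_j)$, by data processing. ∎

For a probability measure $Q$ on the support of $\rho$, let $M_Q=\mathbb E_QW'$ and
$$C_Q=\mathbb E_Q(W'-M_Q)(W'-M_Q)^\top\in\mathbb R^{N\times N}.$$
Call $Q$ *thin* if $\|C_Q\|_{\rm op}\le\theta^2N$, where $\theta=N^{-1/16}$.

**Lemma 5.** *There is a function $U_0$ of $(W,D)$, consisting of at most $\sqrt N$ bits, such that $Q_0=\operatorname{Law}(W|D,U_0)$ satisfies $\mathbb E\|C_{Q_0}\|_{\rm op}\le CN^{3/4}$. In particular, $Q_0$ is thin with probability $1-o(1)$.*

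*Proof.* Let $M^{(t)}$ and $C^{(t)}$ be the mean and covariance given $D$ and the first $t$ bits. Let $x$ be a top unit eigenvector of $C^{(t)}$. Some coordinate $Y$ of $(W-M^{(t)})^\top x$ has conditional variance at least $\|C^{(t)}\|_{\rm op}/K$. Reveal $\mathbf 1\{Y\ge0\}$ as the next bit.

Since $|Y|\le3\sqrt N$, conditionally on the past we have
$$\mathbb E\|M^{(t+1)}-M^{(t)}\|^2\ge(\mathbb E|Y|)^2\ge\frac{\|C^{(t)}\|_{\rm op}^2}{9K^2N}.$$
The expected squared increments of this martingale sum to at most $2KN$. Hence $\mathbb E\|C^{(t)}\|_{\rm op}^2\le CN^{3/2}$ for some deterministic $t\le\sqrt N$. ∎

From now on, $M_0=M_{Q_0}$.

**Lemma 6.** *(a) For each $\epsilon'>0$ there is $C$ such that $\|F_M-F_{M'}\|\le\epsilon'+C\|M-M'\|/\sqrt N$ on $\mathcal B$. The same bound holds for $f_M-f_{M'}$ if $M^\top M/N$ and $M'^\top M'/N$ are at least $\mathrm{Id}/2$.*

*(b) $\|\mathbb E_Qf_{W'}-F_{M_Q}\|\to0$ uniformly over any family of measures with $\sup\|C_Q\|_{\rm op}=o(N)$. This remains true if $L$ is replaced by any Borel function of polynomial growth.*

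*(c) For each $\gamma>0$ there is a readout $\tilde L$ such that $\ell(\zeta,s)=\log\tilde L(\zeta|s)$ is smooth, bounded and Lipschitz. Its predictors $\tilde f_W$ satisfy $\mathbb E_\xi\mathrm{KL}(f_W\|\tilde f_W)\le\gamma$ on the support of $\rho$.*

*Proof.* In every case, $L$ is evaluated at a centered Gaussian vector with covariance between $\mathrm{Id}/2$ and $9K\,\mathrm{Id}$. Its density is at most a constant times that of $\mathcal N(0,9K\,\mathrm{Id})$. By approximation in $L^2$ of this measure, we may assume in (a) and (b) that $L$ is bounded and Lipschitz. Part (a) then follows from continuity of the matrix square root.

For (b), expand the squared norm using independent $W',W''\sim Q$. Each term is the expectation of one fixed bounded continuous function of a $2K\times2K$ covariance matrix. The diagonal blocks are $\mathrm{Id}+o(1)$. The off-diagonal blocks are $W'^\top W''/N$, $W'^\top M_Q/N$ or $M_Q^\top M_Q/N$. These differ in mean square by at most $C\|C_Q\|_{\rm op}/N$, so the terms cancel in the limit.

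For (c), mix $L$ with the uniform distribution, giving the latter a small weight $t$. This costs at most $-\log(1-t)$ in relative entropy. Then convolve with a sufficiently narrow Gaussian. ∎

### A.2 Free energy bounds

Throughout this section we assume (1) and take $N$ large. Set
$$k=\lceil|\mathcal Y|^2\epsilon^{-8}\rceil,\qquad\lambda=\tau\epsilon^2/k,\qquad\gamma=\lambda\epsilon^2/A,$$
and take $\tilde L$ from Lemma 6(c).

#### Penalizing correlation with the teacher

Define
$$\tilde Z_j=\int e^{-\lambda N\langle f_{W'},f_W\rangle}\prod_{\mu\le j}\tilde f_{W'}(\zeta^\mu|\xi^\mu)\,\rho(dW').$$

**Lemma 7.** $\ \mathbb E\log\tilde Z_P\le\mathbb E\log Z_P-\lambda N(c-8\epsilon)$.

*Proof.* Let $\pi_j$ be the probability measure normalized by $\tilde Z_j$. Let $\pi_j^0$ and $\tilde Z_j^0$ be the same objects with $\lambda=0$. Put
$$R_j=\mathbb E\int\langle f_{W'},f_W\rangle\,\pi_j(dW'),\qquad u_j=c+\frac1{\lambda N}\mathbb E\log\frac{\tilde Z_j}{Z_j}.$$
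We must show that $u_P\le8\epsilon$.

Jensen's inequality under $\pi_j$ gives $\mathbb E\log(\tilde Z_j^0/\tilde Z_j)\ge\lambda NR_j$. Given the inputs, both $\tilde Z_j^0$ and $Z_j$ are probability mass functions of the labels, and $Z_j$ is the true one. So $\mathbb E\log(\tilde Z_j^0/Z_j)\le0$. It follows that
$$u_j\le c-R_j\le1. \tag{6}$$

Fix $P-n\le j<P$ and let $(\xi,\zeta)$ be the next example. With $p=\int\tilde f_{W'}\,\pi_j(dW')$, we have
$$\lambda N(u_{j+1}-u_j)=e_j+\mathbb E\log p(\zeta|\xi).$$
The predictor $p$ depends on the teacher. To control this dependence, draw $U=(W^1,\dots,W^k)$ from $\pi_j^{\otimes k}$ and set
$$\hat f=\frac{1-\epsilon^2}k\sum_{a\le k}\tilde f_{W^a}+\frac{\epsilon^2}{|\mathcal Y|}.$$
The sample average differs from $p(\zeta|\xi)$ by at most $k^{-1/2}$ in mean, and $\hat f\ge\epsilon^2/|\mathcal Y|$. Hence
$$\mathbb E\log p\le\mathbb E\log\hat f-\log(1-\epsilon^2)+\frac{|\mathcal Y|}{\epsilon^2\sqrt k}\le\mathbb E\log\hat f+3\epsilon^2.$$

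Since $\hat f$ is a function of $U$, Pinsker's inequality gives
$$\mathbb E\log\hat f\le-e_{j,U}-\tfrac12\mathbb E\|\bar f_{j,U}-\hat f\|^2.$$
The measure $\pi_j^0$ depends only on $D_j$, and $d\pi_j/d\pi_j^0\le e^{\lambda N}$. Thus $I(U;W|D_j)\le k\lambda N$. By Lemma 4 and (1), $e_j-e_{j,U}\le2\epsilon^2+o(1)$. Combining these bounds,
$$\lambda N(u_{j+1}-u_j)\le6\epsilon^2-\tfrac12\mathbb E\|\bar f_{j,U}-\hat f\|^2.$$

We bound the last term by testing against $f_W$. By (5),
$$\mathbb E\langle\bar f_{j,U},f_W\rangle=\mathbb E\|\bar f_{j,U}\|^2\ge\mathbb E\|\bar f_j\|^2\ge c-2\epsilon^2-o(1).$$
By Lemma 6(c) and Pinsker's inequality, $\mathbb E\langle\hat f,f_W\rangle\le R_j+\sqrt2\,\epsilon+\epsilon^2$. Cauchy–Schwarz and (6) now give
$$\lambda N(u_{j+1}-u_j)\le6\epsilon^2-\tfrac12(u_j-3\epsilon)_+^2. \tag{7}$$

Whenever $u_j\ge7\epsilon$, the sequence decreases by at least $2\epsilon^2/(\lambda N)$. Over $n$ steps this would total $2k-o(1)>1$, so by (6) the sequence is below $7\epsilon$ at some time in $[P-n,P]$. By (7), it stays below $7\epsilon+6\epsilon^2/(\lambda N)$ from then until time $P$. ∎

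#### The free energy around a student

For $M\in\mathcal B$, fields $h\in\mathbb R^{P\times K}$, labels $\zeta\in\mathcal Y^P$ and a thin measure $Q$, consider
$$\mathbb E_Q\sum_\mu\ell\Big(\zeta^\mu,\,h^\mu+\frac{(W'-M_Q)^\top\xi^\mu}{\sqrt N}\Big)-\mathrm{KL}(Q\|\rho)-C_1\sqrt N\,\|M-M_Q\|. \tag{8}$$
Let $G(M,h,\zeta;X)$ be the larger of $-C_0N$ and the supremum of (8) over thin $Q$. Here $C_0=A\sup|\ell|+1$, and the constant $C_1$ is fixed in the proof of Proposition 9. Note that $-C_0N\le G\le0$.

Let $\bar G$ be the average of $G$ over a standard Gaussian $X$, with $M,h,\zeta$ held fixed. It depends on $(\zeta,h)$ only through their empirical law $\nu$, so we write $\bar G(M,\nu)$. It is unchanged by $M\mapsto OM$ for every orthogonal matrix $O$ that preserves $\rho$. An optimal coupling of two $P$-point empirical laws can be taken to be a permutation, and so
$$|\bar G(M,\nu)-\bar G(M',\nu')|\le CN\big(\|M-M'\|/\sqrt N+d(\nu,\nu')\big). \tag{9}$$

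**Lemma 8.** *For the actual training data,*
$$\mathbb E\sup_{M\in\mathcal B}\big|G(M,XM/\sqrt N,\zeta;X)-\bar G(M,\hat\nu_M)\big|=o(N).$$

*Proof.* The gradient of (8) in $\xi^\mu$ is $N^{-1/2}\mathbb E_Q[(W'-M_Q)\nabla\ell]$. By Cauchy–Schwarz, its inner product with any unit vector is at most $C(\|C_Q\|_{\rm op}/N)^{1/2}\le C\theta$. Hence $G$ is $C\theta\sqrt N$-Lipschitz in $X$. For fixed $M,h,\zeta$, Gaussian concentration gives
$$\mathbb P(|G-\bar G|>tN)\le2\exp\big(-t^2N/(C\theta^2)\big).$$

Both $G$ and $\bar G$ are $C\sqrt N$-Lipschitz in $(M,h)$. The set $\{M\in\mathcal B,\ \|h\|\le C\sqrt N\}$ has a $t\sqrt N$-net of size at most $(C/t)^{CN}$. Since $\theta\to0$, we may take a union bound over this net and over all $|\mathcal Y|^P$ label vectors. Thus $|G-\bar G|\le CtN$ on the whole set with probability $1-o(1)$.

On the event $\|X\|_{\rm op}\le C\sqrt N$, the set contains every pair $(M,XM/\sqrt N)$ with $M\in\mathcal B$. Since $|G|\le C_0N$ and $t$ is arbitrary, the lemma follows. ∎

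#### A certificate of optimality

Define the deterministic function
$$J(M,\nu)=\|F_M\|^2-c+\frac2{\lambda N}\big(\mathbb E\log Z_P-\bar G(M,\nu)\big).$$
It has the same symmetries as $\bar G$. It is bounded and uniformly continuous in $(M/\sqrt N,\nu)$, uniformly in $N$, by Lemma 6(a) and (9).

**Proposition 9.** *(a) Every data-dependent $M\in\mathcal B$ satisfies*
$$\mathbb E\|F_M-\bar f\|^2\le\mathbb EJ(M,\hat\nu_M)+18\epsilon+o(1).$$

*(b) $\mathbb EJ(M_0,\hat\nu_{M_0})\le3\epsilon$.*

*Proof.* (a) Work on the event $\|X\|_{\rm op}\le C\sqrt N$ and put $h=XM/\sqrt N$. The first term of (8) differs from $\mathbb E_Q\sum_\mu\log\tilde f_{W'}(\zeta^\mu|\xi^\mu)$ by at most $C\sqrt N\|M-M_Q\|$. The Gibbs variational inequality gives
$$\mathbb E_Q\sum_\mu\log\tilde f_{W'}(\zeta^\mu|\xi^\mu)-\mathrm{KL}(Q\|\rho)\le\log\tilde Z_P+\lambda N\langle\mathbb E_Qf_{W'},f_W\rangle .$$
By Lemma 6, the last inner product is at most
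$$\langle F_M,f_W\rangle+\epsilon+C\|M-M_Q\|/\sqrt N+o(1).$$
Choose $C_1$ large enough to absorb both terms in $\|M-M_Q\|$. Since also $\log\tilde Z_P\ge-C_0N$, we obtain
$$G(M,XM/\sqrt N,\zeta;X)\le\log\tilde Z_P+\lambda N\big(\langle F_M,f_W\rangle+\epsilon+o(1)\big).$$

Both sides are $O(N)$, so the excluded event contributes $o(N)$ to their expectations. Because $M$ depends only on the data, $\mathbb E\langle F_M,f_W\rangle=\mathbb E\langle F_M,\bar f\rangle$. Lemmas 7 and 8 therefore give
$$\mathbb E\bar G(M,\hat\nu_M)\le\mathbb E\log Z_P+\lambda N\big(\mathbb E\langle F_M,\bar f\rangle-c+9\epsilon+o(1)\big).$$
Expanding $\|F_M-\bar f\|^2$ proves (a).

(b) Take $M=M_0$. Use $Q=Q_0$ in (8) when $Q_0$ is thin, and use $G\ge-C_0N$ otherwise. Since (8) is never positive, Lemmas 5 and 8 give
$$\mathbb E\bar G(M_0,\hat\nu_{M_0})\ge\mathbb E\sum_\mu\log\tilde f_W(\zeta^\mu|\xi^\mu)-I(W;D,U_0)-o(N).$$
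Now $I(W;D,U_0)\le I(W;D)+\sqrt N$, and
$$I(W;D)=\mathbb E\sum_\mu\log f_W(\zeta^\mu|\xi^\mu)-\mathbb E\log Z_P .$$
Hence $\mathbb E\bar G(M_0,\hat\nu_{M_0})\ge\mathbb E\log Z_P-\gamma P-o(N)$. By Lemmas 6(b) and 4,
$$\mathbb E\|F_{M_0}\|^2=\mathbb E\|\bar f_{P,U_0}\|^2+o(1)\le c+2\epsilon^2+o(1).$$
Thus $\mathbb EJ(M_0,\hat\nu_{M_0})\le4\epsilon^2+o(1)\le3\epsilon$. ∎

### A.3 Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* The prior is invariant under row permutations, so $J$ depends only on the two histograms. Choose $\delta\le1$ such that moving each histogram by at most $\delta$ changes $J$ by at most $\epsilon$.

*Choosing the targets.* Since $J\ge-C$, Proposition 9(b) shows that $J(M_0,\hat\nu_{M_0})\le4\epsilon$ with probability at least $\epsilon/(C+4\epsilon)$. By Jensen's inequality, the fourth moment of $\hat p_{M_0}$ is bounded in expectation. The second moment of $\hat\nu_{M_0}$ is bounded when $\|X\|_{\rm op}\le C\sqrt N$. So, outside an event of arbitrarily small probability, the pair of histograms lies in a fixed compact set.

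Cover this set by finitely many cells of diameter $t$. For each large $N$ there is a cell such that the following event has probability at least some $p_0>0$, independent of $N$: the histograms of $M_0$ lie in the cell, $J\le4\epsilon$, and $\|X\|_{\rm op}\le C\sqrt N$. Let $(M^*,\nu^*)$ be one value of $(M_0,\hat\nu_{M_0})$ on this event. Then $J(M^*,\nu^*)\le4\epsilon$.

*Part (a).* Let $Y=\min_\pi d(\hat\nu_{\pi M^*},\nu^*)$, where $\pi$ ranges over row permutations. On the event above, some $\pi M^*$ is within $t\sqrt N$ of $M_0$, so $Y\le Ct$. Choose $t$ with $Ct\le\delta/5$. Then $\mathbb P(Y\le\delta/5)\ge p_0$, and it remains to show that $Y$ concentrates.

Changing one example changes $Y$ by at most $1/P$. Hence $\operatorname{Var}(Y|W)\le1/P$. Coupling the labels of two teachers on the same inputs also gives
$$|\mathbb E[Y|W]-\mathbb E[Y|W']|\le C\|f_W-f_{W'}\|.$$
The function $\mathbb E[Y|W]$ is invariant under row permutations. Since $\hat p_W\to p_t$ in $\mathcal W_2$, two independent teachers are within $o(\sqrt N)$ of each other, in probability, after a permutation. By Lemma 6(a), $Y-\mathbb EY\to0$ in probability. Therefore $Y\le\delta/4$ with probability tending to one.

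*Part (b).* Let $M$ be a measurable maximizer of $\|F_M-\bar f\|$ over the compact set $S_\delta\subset\mathcal B$, with $M=0$ if the set is empty. By (a) and the choice of $\delta$, we have $\mathbb EJ(M,\hat\nu_M)\le5\epsilon+o(1)$. Apply Proposition 9(a). ∎

*Proof of Corollary 3.* Permuting the rows of $W^\circ$ does not change the law of the worst case over adversaries. So draw $W\sim\rho$ and permute $W^\circ$ to be closest to it. Then $\|W-W^\circ\|\le2\delta'\sqrt N$ with probability $1-o(1)$. Use the same inputs for both teachers and couple their labels maximally.

By Lemma 6(a), if $\delta'$ is small, then with probability $1-o(1)$ we have $\|f_W-f_{W^\circ}\|\le\sqrt\epsilon/10$, and the corrupted data $D^\circ$ differ from $D$ in at most $\delta P/4$ examples. In that case
$$S_{\delta/4}(D)\subset S_{\delta/2}(D^\circ)\subset S_\delta(D).$$
Theorem 1 and the triangle inequality finish the proof, since $\sqrt{23}+1/10<5$. ∎

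### A.4 Perceptron supplemental materials

#### Stability of the posterior mean

Let $\alpha$ be regular. By monotonicity, $e_{P-n}$ is at most the average of the preceding $n$ terms, and $e_{P+n}$ is at least the average of the following $n$ terms. By (2), both averages tend to $-\mathcal F'(\alpha)$ as $N\to\infty$ and then $\tau\to0$. So for every $\epsilon$, condition (1) holds for all small $\tau$.

To pass from predictors to weights, put $T(f)=\mathbb E_\xi[\xi\sum_\zeta\zeta f(\zeta|\xi)]$. Bessel's inequality gives $\|T(f)\|\le\sqrt2\|f\|$. With $b=\sqrt{2/(\pi(1+\sigma^2))}$, Gaussian integration gives
$$T(f_w)=(b+o(1))\frac w{\sqrt N},\qquad T(F_M)=(b+o(1))\frac M{\sqrt N}\quad\text{if }\|M\|^2\le N+o(N). \tag{10}$$

Let $m_j=\mathbb E[w|D_j]$, for $P-\sqrt N\le j\le P$. By Lemma 4, (5) and (10), the vectors $M_0$, $m_j$ and $m$ are within $o(\sqrt N)$ of one another in $L^2$. Moreover,
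$$\operatorname{Cov}(w|D_j)=\mathbb E\big[C_{Q_0}+(M_0-m_j)(M_0-m_j)^\top\,\big|\,D_j\big],$$
so Lemma 5 gives
$$\mathbb E\|\operatorname{Cov}(w|D_j)\|_{\rm op}=o(N). \tag{11}$$
For a posterior sample $w'$, the quantities $w'\cdot w$, $m\cdot w$ and $\|m\|^2$ therefore differ by $o(N)$ in probability. The overlap theorem of [2] now yields
$$\|m\|^2/N\to q,\qquad m\cdot w/N\to q. \tag{12}$$

#### The two histograms of the posterior mean

**Lemma 10.** *In probability, the weight histogram of $m/\sqrt q$ converges to $p_s^*$ in $\mathcal W_2$, and its margin histogram converges to the law of $\kappa^*$ in $\mathcal W_1$.*

*Proof.* If $v=0$, then $\|m-w\|=o(\sqrt N)$ by (12), and both claims follow. Assume $v>0$.

*Step 1: hiding a block of inputs.* Split the coordinates into $B$ nearly equal blocks and let $\Lambda$ be one of them. Let $D_j^\Lambda$ be the data with these coordinates deleted. Let $e_j^\Lambda\ge e_j$ be the corresponding learning curve, in which the test input also has these coordinates deleted. It is nonincreasing. Put $m_j^\Lambda=\mathbb E[w\mathbf 1_{\Lambda^c}|D_j^\Lambda]$.

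Since $X_\Lambda$ is independent of $X_{\Lambda^c}$, $w$ and the noise,
$$\sum_{j<P}(e_j^\Lambda-e_j)=I(\zeta;X_\Lambda|X_{\Lambda^c})\le H(\zeta\,|\,X_{\Lambda^c},w,\eta)\le P\iota .$$
Here $\iota$ is the binary entropy of the probability that deleting the block flips a label. It tends to zero as $N\to\infty$ and then $B\to\infty$. By monotonicity, for $P-\sqrt N\le j\le P$,
$$e_j^\Lambda-e_P\le e_{P-n}-e_P+\alpha\iota/\tau+o(1).$$
Apply Pinsker's inequality and (10), and let $B\to\infty$ before $\tau\to0$. Uniformly in these $j$, we get
$$\lim_{B\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E\|m_j^\Lambda-m\|^2=0. \tag{13}$$

*Step 2: a leave-one-out law of large numbers.* In this step $\Lambda$ may also be empty. The sequence $m_j^\Lambda$ is a martingale with squared norm at most $2N$. So we can choose $P'\in[P-\sqrt N+2,P]$ with $\mathbb E\|m_{P'}^\Lambda-m_{P'-2}^\Lambda\|^2\le C\sqrt N$.

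For $\mu\le P'$, define $m^{(\mu)}$ like $m_{P'}^\Lambda$ but omitting example $\mu$. Put
$$\omega^\mu=\xi^\mu\cdot m^{(\mu)}/\sqrt N,\qquad t^\mu=\xi^\mu_\Lambda\cdot w_\Lambda/\|w_\Lambda\|,$$
with $t^\mu=0$ if $w_\Lambda=0$. We claim that for every continuous $\Gamma$ of polynomial growth,
$$\frac1{P'}\sum_{\mu\le P'}\Gamma(\zeta^\mu,\omega^\mu,t^\mu)-\mathbb E'\,\Gamma(\zeta,\omega,t)\to0 \tag{14}$$
in probability. Here $\mathbb E'$ averages over a fresh example, with $\omega=\xi\cdot m_{P'}^\Lambda/\sqrt N$.

The fields are conditionally Gaussian with bounded variance, so we may assume that $\Gamma$ is bounded and Lipschitz. Let $Y_\mu=\Gamma(\zeta^\mu,\omega^\mu,t^\mu)-\mathbb E'\Gamma$. In $Y_1$ and $Y_2$, replace every posterior mean by $m^{(12)}$, which omits both examples. These means differ by $o(\sqrt N)$ in $L^2$, and $\xi^\mu$ is independent of $(m^{(\mu)},m^{(12)})$ for $\mu=1,2$. The replacement therefore costs $o(1)$ in $L^2$. Afterwards the two variables are centered and independent given $(w,m^{(12)})$. So $\mathbb EY_1Y_2\to0$, and exchangeability proves (14).

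*Step 3: margins.* Take $\Lambda=\emptyset$. Let $Q$ be the posterior given $D_{P'}$ without example $\mu$, and put $s=\xi^\mu\cdot w'/\sqrt N$. Bayes' rule gives
$$\frac{\xi^\mu\cdot m_{P'}}{\sqrt N}=\frac{\mathbb E_Q[sL(\zeta^\mu|s)]}{\mathbb E_Q[L(\zeta^\mu|s)]}.$$
The measure $Q$ is independent of $\xi^\mu$. By (11), Lemma 6(b) applies to both $L$ and $sL$. Using (12), the denominator is $\Phi(\zeta^\mu\omega^\mu/\sqrt v)+o(1)$ in probability. Gaussian integration by parts in the numerator then shows that the ratio is
$$\omega^\mu+(1-q)g(\zeta^\mu,\omega^\mu)+o(1)$$
in probability.

Exchangeability, (12) and (14) give weak convergence of the margin histogram of $m_{P'}$. The bound $\|X\|_{\rm op}\le C\sqrt N$ transfers this to $m$. It also bounds the second moment, which upgrades the convergence to $\mathcal W_1$.

*Step 4: weights.* For each block $\Lambda$, put $g^\mu=g(\zeta^\mu,\omega^\mu)$ and compute from the data
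$$y_\Lambda=N^{-1/2}\sum_{\mu\le P'}g^\mu\xi_\Lambda^\mu .$$
Given $w$, the components of the $\xi_\Lambda^\mu$ orthogonal to $w_\Lambda$ are independent of all the $g^\mu$ and $t^\mu$. Hence
$$y_\Lambda=\beta_1w_\Lambda+\sqrt{\beta_2}\,\Pi z_\Lambda,\qquad \beta_1=\frac{\sum_\mu g^\mu t^\mu}{\sqrt N\|w_\Lambda\|},\qquad\beta_2=\frac1N\sum_\mu(g^\mu)^2 .$$
Here $z_\Lambda$ is standard normal and independent of $w$, and $\Pi$ removes the single direction $w_\Lambda$.

For a fresh example, let $\tilde s=\xi\cdot w/\sqrt N+\sigma\eta$. The variable $t$ is independent of $\omega$ and has covariance $\|w_\Lambda\|/\sqrt N$ with $\tilde s$. Regressing $t$ on $(\tilde s,\omega)$ and using (14) gives, at fixed $B$ and in probability,
$$\beta_1=\alpha\,\frac{\mathbb E'\big[g\,(\tilde s-\mathbb E'[\tilde s|\omega])\big]}{\operatorname{Var}'(\tilde s|\omega)}+o(1),\qquad\beta_2=\alpha\,\mathbb E'g^2+o(1).$$
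By (12) and (13), as $N\to\infty$ and then $B\to\infty$, the covariance of $(\tilde s,\omega)$ converges in probability to
$$\begin{pmatrix}1+\sigma^2&q\\q&q\end{pmatrix}.$$
At this nonsingular covariance, $\mathbb E[\tilde s-\omega\,|\,\zeta,\omega]=vg$. So both $\beta_1$ and $\beta_2$ converge to $\alpha\mathbb Eg^2=r$.

Let $\chi$ be bounded and Lipschitz, and define the estimator $\hat m_i=\chi(y_i)$. Apply the law of large numbers in each block. In the same iterated limit, the histogram of $\hat m$ converges to the law of $\chi(rw_0+\sqrt rz)$, and
$$\frac1N\mathbb E\|\hat m-w\|^2\to1-q+\mathbb E\big(\chi(rw_0+\sqrt rz)-\bar w\big)^2,$$
where we used (3). On the other hand, (12) gives $\mathbb E\|m-w\|^2/N\to1-q$. By Pythagoras' theorem,
$$\frac1N\mathbb E\|\hat m-m\|^2\to\mathbb E\big(\chi(rw_0+\sqrt rz)-\bar w\big)^2 .$$
The right side can be made arbitrarily small by the choice of $\chi$. Hence the histogram of $m$ converges in $\mathcal W_2$ to the law of $\bar w$. ∎

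#### Proof of Theorem 2

By (11), every data-dependent unit vector $x$ satisfies $x\cdot(w-m)=o(\sqrt N)$ in probability. Together with (12) and Cauchy–Schwarz, this proves the bound on $R$ and the equivalence of (ii) and (iii). Lemma 10 and $\|X\|_{\rm op}\le C\sqrt N$ show that (ii) implies (i).

Assume (i). Put $M=\sqrt q\,w_s$, replaced by zero on the event of vanishing probability that it lies outside $\mathcal B$. Fix $\epsilon$, and choose $\tau$ so that (1) holds.

For the perceptron, the construction in Lemma 6(c) makes $\ell(\zeta,s)$ an increasing function of $\zeta s$. Replace $\xi^\mu$ by $\zeta^\mu\xi^\mu$ in the Gaussian average defining $\bar G$. This shows that $\bar G$ depends on fields and labels only through the margins $\zeta^\mu h^\mu$. It is symmetric and nondecreasing in them, and $C$-Lipschitz for the $\ell^1$ norm.

Since $\|M_0-m\|=o(\sqrt N)$, Lemma 10 and (i) have two consequences, both in probability. A permutation of $M$ is within $o(\sqrt N)$ of $M_0$. The sorted margins of $M$ fall below those of $M_0$ by a total of $o(N)$. As $J$ is bounded, it follows that
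$$\mathbb EJ(M,\hat\nu_M)\le\mathbb EJ(M_0,\hat\nu_{M_0})+o(1).$$
Proposition 9 gives $\limsup\mathbb E\|F_M-\bar f\|^2\le21\epsilon$. Since $\epsilon$ is arbitrary, $\mathbb E\|F_M-\bar f\|^2\to0$. Applying $T$ and using (10) gives $\|M-m\|=o(\sqrt N)$ in probability, which is (ii).

Finally, arrange the fixed list in the same order as $m$. By Lemma 10 this permutation satisfies (ii), so its deficit tends to zero. Every minimizing permutation therefore satisfies (i). Its error probability is $\pi^{-1}\arccos(R/\sqrt{1+\sigma^2})+o(1)$, with $R\to\sqrt q$. This is the Bayes error, because $\|F_M-\bar f\|\to0$. ∎
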